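# A Sharp Factor of Four for the Spectral Conjugate Gradient Like Method with Exact Line Search on Smooth Strongly Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how much the spectral conjugate gradient like direction of Ibrahim et al. can gain over steepest descent on smooth strongly convex functions, when it is used with exact line search and without the projection step. As the condition number tends to infinity, every fixed choice of parameters divides the worst-case iteration count by more than one. In three or more variables this factor is always below four, and four is its supremum. We find the factor exactly on a parameter interval containing the published choice and at infinitely many further values, and within a ratio of 25/24 elsewhere. The obstruction is a function of three variables on which the iterates descend along a polygonal helix. In two variables the factor can be made arbitrarily large.

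**MSC:** 65K05; 90C25; 90C52; 90C60

**Keywords:** conjugate gradient method; exact line search; worst-case rate; lower bound; strongly convex function

## 1. Introduction

Our subject is the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ is $\mu$-strongly convex and $F=\nabla f$ is $L$-Lipschitz. We put $K=L/\mu$ and denote this class of functions by $\mathcal F_K$. Problem (1.1) is equivalent to the monotone equation $F(x)=0$. In sparse recovery it arises as the dual of $\ell_1$-regularized least squares with an added ridge penalty.

Ibrahim et al. [1] proposed the method SCPM for monotone equations. It combines the hyperplane projection of Solodov and Svaiter [2] with the directions $d_0=-F_0$ and

$$d_k=-N_kF_k+\beta_kd_{k-1},\qquad \beta_k=\tau\frac{\|F_k\|}{\|d_{k-1}\|},\qquad N_k=c+\tau\frac{\langle F_k,d_{k-1}\rangle}{\|F_k\|\|d_{k-1}\|}, \tag{1.2}$$

where $F_k=F(x_k)$, $\tau\in(0,1)$ and $c>0$. The formula for $\beta_k$ is due to Kamandi and Amini [3]. Both papers prove global convergence and report good iteration counts. We ask what the direction (1.2) can guarantee at best.

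Under exact line search, consecutive directions in (1.2) meet at a fixed angle, whose cosine is

$$m=\frac{\tau}{\sqrt{c^2+\tau^2}}.$$

The constant $c$ introduced in [1] lets $m$ take every value in $(0,1)$. A value near one flattens the zigzag of steepest descent, which suggests that an arbitrarily large improvement might be possible.

The benchmark comes from de Klerk, Glineur and Taylor [4]. They showed that the worst-case error factor of steepest descent with exact line search is $((K-1)/(K+1))^2$ per step. That method therefore needs $(1+o(1))\frac K4\ln(1/\varepsilon)$ steps to reach relative accuracy $\varepsilon$. We call the ratio of this number to the worst-case count of another method the *gain* of that method.

The bound for inexact directions in [4, Theorem 5.1] gives (1.2) a limiting gain of at least $(1-m)/(1+m)$. This is the best earlier guarantee we know, and it is less than one. For classical conjugate gradient methods, negative results go back to Nemirovsky and Yudin [5]. Das Gupta et al. [6] gave examples on which the Fletcher–Reeves and Polak–Ribière–Polyak methods do no better than steepest descent. Kuruzov et al. [7] showed that the plane-search form of conjugate gradients is not accelerated.

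We prove that, with exact line search and no projection, the gain of (1.2) on $\mathcal F_K$ as $K\to\infty$ is at least

$$\underline H(m)=\begin{cases}\dfrac{1+m}{1-m}, & 0<m\le\sqrt5-2,\\[2ex] \left(\sqrt m+\sqrt{\dfrac{1+m}2}\right)^2, & \sqrt5-2\le m<1.\end{cases} \tag{1.3}$$

For $n\ge3$ this bound is exact on the first interval and at infinitely many points of the second. It is within a ratio $25/24$ of the truth for every $m$. In these dimensions the gain approaches four as $m\to1$ and never reaches it. For $n=2$ the gain is $(1+m)/(1-m)$ for all $m$, so the barrier needs three variables.

Our example adapts the roots-of-unity cycles that Goujaud, Taylor and Dieuleveut [8] found for the heavy-ball method. Here the polygon shrinks and moves along a third axis so that every line search is exact.

Section 2 states the algorithm and explains why the projection is removed. Section 3 proves the convergence rate. Section 4 constructs the example and gives the main theorem, and Section 5 tabulates the bounds.

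## 2. Preliminaries and Algorithm

The norm is Euclidean throughout. We write $x^*$ for the minimizer, $g_k=\nabla f(x_k)$ and $\Delta_k=f(x_k)-f(x^*)$.

We begin with SCPM itself, without constraints and with zero tolerance. It takes the largest $t_k\in\{\kappa,\kappa\rho,\kappa\rho^2,\dots\}$ for which $w_k=x_k+t_kd_k$ satisfies

$$-\langle F(w_k),d_k\rangle\ge\sigma t_k\|d_k\|^2.$$

(The minus sign is absent from (2.14) of [1] but is used in the proofs there.) It then projects $x_k$ onto the hyperplane through $w_k$ with normal $F(w_k)$. In this form the conjugate term can cancel at every step.

**Proposition 2.1.** *Let $c=1$, $\tau,\kappa,\sigma>0$, $\rho\in(0,1)$ and $K=L/\mu\ge 2/(\rho(1-\rho))$. There are a diagonal $2\times2$ matrix $B$ with spectrum in $[\mu,L]$ and a point $x_0\ne0$ such that SCPM, applied to $F(x)=Bx$, produces*

$$d_k=-F_k,\qquad x_k=r^kx_0,\qquad r\ge1-\frac1{\rho K-(1-\rho)^{-1}}.$$

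*Proof.* If $d_{k-1}$ is parallel to $F_k$, then (1.2) gives $d_k=-F_k$. The line search test then reads $t(R+\sigma)\le1$, where $R=\langle F_k,BF_k\rangle/\|F_k\|^2$. By homogeneity, it suffices to arrange $x_1=rx_0$.

Let $\bar t$ be the step accepted when $R=\mu$. If $\bar t\le1/(\rho L)$, take $B=\mu I$, which gives $r=1-\bar t\mu$.

Otherwise let $t$ be the largest trial step not exceeding $1/(\rho L)$. Then $t>1/L$, and $t/\rho\le\bar t$ gives $\mu+\sigma\le\rho/t$. Put $\lambda=1/t-\mu$ and $B=\operatorname{diag}(\mu,\lambda)$. The assumption on $K$ gives $\rho/t<\lambda<L$. We can therefore choose $x_0$ so that $R\le\rho/t$ and $\rho/t<R+\sigma\le1/t$. The accepted step is then $t$.

Put $R_j=\langle x_0,B^{j+1}x_0\rangle/\langle x_0,B^jx_0\rangle$, so that $R_2=R$. Since $B(I-tB)=t\mu\lambda I$, the vector $F(w_0)$ is parallel to $x_0$, and $x_1=(1-tR_0)x_0$. The same identity gives $R_j(1-tR_{j+1})=t\mu\lambda\le\mu$. Hence $R_1\le\mu/(1-\rho)$ and $tR_0\le\mu/(\rho L-\mu/(1-\rho))$. □

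For the published values $c=1$ and $\rho=0.7$, the limiting gain of SCPM is thus at most $1/(2\rho)=5/7$, whatever $\tau$, $\kappa$ and $\sigma$ are. An exact line search would make the projection step vanish. We therefore study the following version, which moves directly to the minimizer on the line.

**Algorithm 2.2.**

**Input.** A point $x_0\in\mathbb R^n$ and constants $\tau\in(0,1)$, $c>0$. Put $k=0$.

**Step 0.** Stop if $g_k=0$. Otherwise form $d_k$ from (1.2), with $F_k=g_k$.

**Step 1.** Let $x_{k+1}$ minimize $f$ on the line $x_k+\mathbb Rd_k$.

**Step 2.** Increase $k$ by one and go to Step 0.

If the algorithm stops, all later iterates are taken to be $x^*$. Put $u_k=d_k/\|d_k\|$, $e_k=g_k/\|g_k\|$ and $s=\sqrt{1-m^2}$. Exact line search gives $N_k=c$, and so

$$\langle e_k,u_{k-1}\rangle=0,\qquad u_k=mu_{k-1}-se_k\qquad(k\ge1). \tag{2.1}$$

Both of our bounds are minima of one function. For $0<\theta<1$ and integers $q\ge2$, define

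$$H_m(\theta)=\frac m\theta+\frac{1+m}{2(1-\theta)},\qquad \theta_q=\frac{1-m}{2\sin^2(\pi/q)},\qquad \overline H(m)=\min_{q:\ \theta_q<1}H_m(\theta_q).$$

We write $m_0=\sqrt5-2$.

**Lemma 2.3.** *For $0<m<1$ the following hold.*

1. *$\underline H(m)=\min\{H_m(\theta):\theta_2\le\theta<1\}$.*
2. *$\overline H(m)=\underline H(m)$ for $m\le m_0$ and along a sequence $m_3<m_4<\cdots$ tending to $1$.*
3. *$\underline H(m)\le\overline H(m)\le\frac{25}{24}\underline H(m)$.*
4. *$\overline H(m)<4$.*

*Proof.* The convex function $H_m$ is minimized on $(0,1)$ at

$$\theta_*=\frac{\sqrt m}{\sqrt m+\sqrt{(1+m)/2}}<\frac12.$$

Also, $H_m'(\theta_2)\ge0$ exactly when $m^2+4m\le1$, that is, when $m\le m_0$. Evaluating $H_m$ at $\theta_2$ and at $\theta_*$ proves 1.

On $[m_0,1)$ the ratio $\theta_*/\theta_2$ increases continuously from $1$ to $\infty$. For each $q\ge3$ it equals $1/\sin^2(\pi/q)$ at a unique point $m_q$, and there $\theta_*=\theta_q$. This proves 2.

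For 3, assume $m>m_0$. Concavity of the sine gives $\theta_{q+1}/\theta_q\le(q+1)^2/q^2$. Checking $q=2,3,4$ directly, we find $\theta_{q+1}/\theta_q\le3/2$ for all $q$. Hence $\theta_q=t\theta_*$ with $t\in[4/5,6/5]$ for some $q$, and

$$\frac{H_m(\theta_q)}{\underline H(m)}=1+\frac{(\theta_q-\theta_*)^2}{\theta_q(1-\theta_q)}\le1+\frac{(t-1)^2}{t(2-t)}\le\frac{25}{24}.$$

For 4, note that $H_m(\theta)<4$ is equivalent to $(1-2\theta)^2<(1-m)(1-\theta/2)$. Choose $q$ with $\theta_q\le\frac12<\theta_{q+1}$. Then $2\theta_q>q^2/(q+1)^2$, so $(1-2\theta_q)^2<4/(q+1)^2$. On the other hand,

$$(1-m)\left(1-\frac{\theta_q}2\right)>\frac34\sin^2\frac\pi{q+1}\ge\frac{81}{16(q+1)^2}.\qquad\square$$

## 3. Global Convergence Rate

Multiplying $f$ by a positive constant does not change the iterates of Algorithm 2.2. We may therefore use the following normalization in the rest of the paper.

**Assumption 3.1.** The function $f$ belongs to $\mathcal F_K$, with $L=1$ and $\mu=1/K$.

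In this section $C$ denotes constants that depend only on $m$. The standard inequalities for $\mathcal F_K$ [9, Section 2.1], together with $g_{k+1}\perp x_{k+1}-x_k$, give

$$2(\Delta_k-\Delta_{k+1})\ge\max\{\|g_{k+1}-g_k\|^2,\ \mu\|x_{k+1}-x_k\|^2\}, \tag{3.1}$$

$$\langle g_k,x_k-x^*\rangle\ge\Delta_k+\frac\mu2\|x_k-x^*\|^2,\qquad \|g_k\|^2\le2\Delta_k. \tag{3.2}$$

We shall bound $\|g_{k+1}-g_k\|^2$ from below, up to terms that almost telescope. Fix a scale $p>0$ and put $\hat g_k=g_k/p$. Call a vector $\nu_k$ *admissible* if $\|\nu_k\|\le1$ and $\langle\hat g_k,\nu_k\rangle\ge1$.

**Lemma 3.2.** *There are positive constants $b,\lambda,D$, depending only on $m$, such that for $k\ge1$ and every admissible $\nu_k$,*

$$\|\hat g_{k+1}-\hat g_k\|^2\ge4\underline H(m)+2b(\|\hat g_{k+1}\|-\|\hat g_k\|)+\langle2\lambda(\hat g_{k+1}-\hat g_k)+D(u_k-u_{k-1}),\nu_k\rangle .$$

*Proof.* We first choose the constants. Let $\theta$ be the minimizer in Lemma 2.3(1), and put

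$$a=\sqrt{1-\theta},\qquad G_*=\frac s{(1-m)a},$$

so that $sG_*=(1+m)/a$. If $m\ge m_0$, put $\lambda=2m/\theta$. If $m<m_0$, then $\theta=(1-m)/2$ and $a^2\theta>m$. In that case let $\lambda$ be the larger of the two real roots of

$$\theta\lambda^2-4a^2\theta\lambda+4a^2m=0. \tag{3.3}$$

Define

$$\chi=\lambda\theta-m,\qquad b=(1-\chi)G_*,\qquad y_*=sG_*+\lambda a,\qquad D=\frac{2m\lambda y_*}{\chi(1-m)}.$$

We have $\chi=m$ when $m\ge m_0$, and $G_*^2=1/\theta$ when $m<m_0$. In both cases,

$$ay_*=1+\lambda-\chi, \tag{3.4}$$

$$G_*^2+2\lambda+\lambda^2-y_*^2=\chi^2G_*^2, \tag{3.5}$$

$$s^2G_*^2-\lambda^2a^2=b^2, \tag{3.6}$$

$$2bG_*+2\lambda=4\underline H(m). \tag{3.7}$$

Identities (3.4) and (3.7) follow by substitution. The left side of (3.5) equals $m^2G_*^2+(\chi^2-m^2)/\theta$, which gives (3.5) in either case. Identity (3.6) reduces to $H_m'(\theta)=0$ when $m\ge m_0$, and to (3.3) when $m<m_0$. In the latter case $\lambda\ge2a^2$, while (3.6) gives $\lambda\le2$, so $m\le\chi\le1-2m$. Thus $0<\chi<1$ for every $m$, and the constants are positive.

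Now put

$$G=\|\hat g_k\|,\qquad P=\langle\hat g_k,\nu_k\rangle\ge1,\qquad y=sG-\lambda\langle u_k,\nu_k\rangle.$$

Let $Z$ be the squared norm of the component of $\hat g_k+\lambda\nu_k$ orthogonal to $u_k$. By (2.1), $Z\le G^2+2\lambda P+\lambda^2-y^2$. Since $\hat g_{k+1}\perp u_k$, the Cauchy–Schwarz inequality and minimization over $\|\hat g_{k+1}\|$ give

$$\begin{aligned}E&:=\|\hat g_{k+1}-\hat g_k\|^2-2b(\|\hat g_{k+1}\|-G)-2\lambda\langle\hat g_{k+1}-\hat g_k,\nu_k\rangle\\ &\ge G^2+2bG+2\lambda P-(b+\sqrt Z)^2.\end{aligned}$$

With $W=1+b/(\chi G)$ we have $(b+\sqrt Z)^2\le b^2+b\chi G+WZ$. Moreover, (2.1) gives $m(u_{k-1}-u_k)=(1-m)u_k+se_k$. It follows that $E+D\langle u_{k-1}-u_k,\nu_k\rangle$ is at least

$$\begin{aligned}&G^2+2bG+2\lambda P-b^2-b\chi G-W(G^2+2\lambda P+\lambda^2-y^2)\\ &\qquad+\frac{2y_*}\chi\left(sG-y+\frac{\lambda aG_*P}G\right).\end{aligned} \tag{3.8}$$

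By (3.4), the coefficient of $P$ in (3.8) is $2\lambda^2G_*/(\chi G)>0$, so we may replace $P$ by $1$. The minimum over $y$ is attained at $y=y_*/(\chi W)$ and equals

$$\phi(G)=\frac{2sy_*-b(1-\chi)^2}\chi\,G+\frac{\lambda^2(1+\chi)G_*}{\chi G}-\frac{y_*^2G}{\chi(\chi G+b)}-b^2-\lambda^2.$$

Each term is convex in $G>0$. Using $\chi G_*+b=G_*$, and then (3.5), (3.4) and (3.6) in turn, we obtain

$$\begin{aligned}\chi G_*\phi'(G_*)&=2sG_*y_*-(1-\chi)^3G_*^2-(1+\chi)\lambda^2-(1-\chi)y_*^2\\ &=2\left[sG_*y_*-b^2-\lambda(1+\lambda-\chi)\right]\\ &=2\left[(sG_*-\lambda a)y_*-b^2\right]=0.\end{aligned}$$

Hence $\phi(G)\ge\phi(G_*)$. At $G=G_*$ we have $W=1/\chi$ and $y=y_*$, so the last term of (3.8) vanishes. By (3.5) and (3.7), the remaining terms add up to $2bG_*+2\lambda=4\underline H(m)$. □

In the plane a stronger inequality is available.

**Lemma 3.3.** *Let $n=2$. There is a constant $D'$, depending only on $m$, such that for $k\ge1$ and admissible $\nu_k,\nu_{k+1}$,*

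$$\|\hat g_{k+1}-\hat g_k\|^2\ge4\,\frac{1+m}{1-m}-C\|\nu_{k+1}-\nu_k\|+D'\langle u_{k+1}-u_{k-1},\nu_{k+1}\rangle.$$

*Proof.* Put $G=\|\hat g_k\|$ and $G'=\|\hat g_{k+1}\|$. In the plane, (2.1) forces $e_{k+1}=\pm(su_{k-1}+me_k)$.

With the plus sign, $\langle e_k,e_{k+1}\rangle=m$ and $u_{k-1}-u_{k+1}=2se_{k+1}$. Therefore

$$\|\hat g_{k+1}-\hat g_k\|^2+D'\langle u_{k-1}-u_{k+1},\nu_{k+1}\rangle\ge s^2G'^2+\frac{2sD'}{G'}.$$

If $D'$ is large enough, this exceeds $4(1+m)/(1-m)$ for all $G'>0$.

With the minus sign, $\langle e_k,e_{k+1}\rangle=-m$ and $u_{k+1}=u_{k-1}$. Then

$$\|\hat g_{k+1}-\hat g_k\|^2=G^2+G'^2+2mGG'\ge\frac{1+m}2(G+G')^2,$$

while

$$\frac4{G+G'}\le\frac1G+\frac1{G'}\le\langle e_k,\nu_k\rangle+\langle e_{k+1},\nu_{k+1}\rangle\le\sqrt{2(1-m)}+\|\nu_{k+1}-\nu_k\|.$$

The claim follows from the convexity of $t\mapsto(\sqrt{2(1-m)}+t)^{-2}$. □

**Theorem 3.4.** *Let Assumption 3.1 hold. Put $H=\underline H(m)$, or $H=(1+m)/(1-m)$ if $n=2$, and put $J=\lceil K^{3/4}\rceil$. If $K$ is large enough in terms of $m$, then Algorithm 2.2 satisfies, for all $k\ge0$,*

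$$\Delta_k\le\exp\left(-(4H-CK^{-1/4})\frac{k-J}K\right)\Delta_0.$$

*Proof.* Fix $i\ge1$ with $\Delta:=\Delta_{i+J}>0$, and put $\eta=\Delta_i/\Delta-1$. Suppose first that $\eta\le1$.

Take $p=\sqrt{2\mu\Delta}$. For $i\le k\le i+J$, let $\nu_k$ be the projection of $p(x_k-x^*)/\Delta$ onto the closed unit ball. By (3.2),

$$\langle g_k,x_k-x^*\rangle\ge\max\{\Delta,\ p\|x_k-x^*\|\},$$

so $\nu_k$ is admissible. Also $\|\hat g_k\|^2\le2K$.

Let all sums run over $i\le k<i+J$. The projection is nonexpansive, and $\|g_{k+1}-g_k\|\ge\langle g_{k+1}-g_k,u_k\rangle=s\|g_k\|$. Hence (3.1) gives

$$\sum\|\hat g_{k+1}-\hat g_k\|^2\le\eta K,\qquad \sum\|\hat g_k\|^2\le\frac K{s^2},\qquad \sum\|\nu_{k+1}-\nu_k\|^2\le4.$$

For any vectors $V_k$, summation by parts now yields

$$\Big|\sum\langle V_{k+1}-V_k,\nu_k\rangle\Big|\le\|V_i\|+\|V_{i+J}\|+2\Big(\sum\|V_k\|^2\Big)^{1/2},$$

and the same holds with $\nu_{k+1}$ in place of $\nu_k$. Sum Lemma 3.2 and apply this estimate with $V_k=\hat g_k$ and $V_k=u_{k-1}$. If $n=2$, sum Lemma 3.3 instead and use $V_k=u_{k-1}+u_k$. In both cases

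$$\eta K\ge4HJ-C(\sqrt K+\sqrt J).$$

Without the supposition $\eta\le1$, we therefore have $\eta\ge\min\{1,\ 4HJ/K-CK^{-1/2}\}$. For large $K$ this gives

$$\ln\frac{\Delta_i}{\Delta_{i+J}}\ge(4H-CK^{-1/4})\frac JK.$$

Apply this to the consecutive blocks starting at $i=1$, and use that $\Delta_k$ is nonincreasing. □

## 4. Lower Bound

We prescribe the iterates first and then fit a function to them. The following lemma is a form of the interpolation theorem of Taylor, Hendrickx and Glineur [10]. We include its proof because our data set is infinite. Put $\ell=1-\mu$.

**Lemma 4.1.** *Let $K>1$. Given points $x_k$, vectors $g_k$ and numbers $h_k$ for $k\ge0$, put $v_k=g_k-\mu x_k$ and $z_k=x_k-v_k/\ell$. Suppose that the $v_k$ are bounded and*

$$h_k\ge h_j+\langle v_j,z_k-z_j\rangle\qquad\text{for all }j,k. \tag{4.1}$$

*Then some $f\in\mathcal F_K$ satisfies $\nabla f(x_k)=g_k$ and $f(x_k)=\frac\mu2\|x_k\|^2+h_k+\frac1{2\ell}\|v_k\|^2$ for all $k$.*

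*Proof.* The function $h(z)=\sup_j\{h_j+\langle v_j,z-z_j\rangle\}$ is finite and convex, with $h(z_k)=h_k$ and $v_k\in\partial h(z_k)$. Put

$$f(x)=\frac\mu2\|x\|^2+\min_z\Big\{h(z)+\frac\ell2\|x-z\|^2\Big\}.$$

The second term is a Moreau envelope, so it is convex and has an $\ell$-Lipschitz gradient. At $x=x_k$ its minimum is attained at $z_k$, and its gradient is $v_k$. □

**Lemma 4.2.** *Let $0<m<1$ and $K\ge2$. Suppose that either*

*(a) $r=1-2H_m(\theta_q)/(K-1)\ge m$ for some $q\ge2$ with $\theta_q<1$, or*

*(b) $r=m$.*

*Then for every $n\ge3$ there are $f\in\mathcal F_K$ and $x_0$ for which Algorithm 2.2 gives*

$$\Delta_k=r^{2(k-1)}\Delta_1>0\qquad(k\ge1).$$

*In case (a) we also have $\Delta_0\le(1+C/K)\Delta_1$, where $C$ depends only on $m$ and $q$, and if $q=2$ then $n=2$ is allowed.*

*Proof.* We work in $\mathbb R\times\mathbb C$, regarded as a subspace of $\mathbb R^n$. In case (a), put

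$$\theta=\theta_q,\qquad\omega=e^{2\pi\mathrm i/q},\qquad\zeta=\frac{(1-m\bar\omega)(1-r\omega)}{(1-m)(1-r)}.$$

In case (b), put $\theta=1$, $\omega=m+\mathrm is$ and $\zeta=1$. In both cases $\theta(1-\operatorname{Re}\omega)=1-m$. Let $a=\sqrt{1-\theta}$.

*The helix.* Put $u_k=-(a,\sqrt\theta\,\omega^k)$ for $k\ge0$. For $k\ge1$, put

$$y_k=\frac{\sqrt\theta\,(r\omega)^k}{1-r\omega},\qquad x_k=\Big(\frac{ar^k}{1-r},\ y_k\Big),\qquad g_k=\mu\Big(\frac{ar^k}{1-r},\ \zeta y_k\Big).$$

Then $\|u_k\|=1$, $\langle u_k,u_{k-1}\rangle=m$ and $x_{k+1}-x_k=r^ku_k$. In both cases $g_k$ is a positive multiple of

$$mu_{k-1}-u_k=\big((1-m)a,\ \sqrt\theta\,(1-m\bar\omega)\omega^k\big).$$

This vector has norm $s$ and is orthogonal to $u_{k-1}$. Hence (2.1) holds for all $k\ge1$.

*Interpolation along the helix.* We have $v_k=(0,\mu(\zeta-1)y_k)$, and the complex coordinate of $z_k$ is $(K-\zeta)y_k/(K-1)$. Thus, for a constant $A>0$ and all $j,k\ge1$,

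$$\langle v_j,z_k\rangle=Ar^{j+k}\operatorname{Re}(\Theta\omega^{k-j}),\qquad\Theta=(\bar\zeta-1)(K-\zeta).$$

We claim that

$$\operatorname{Re}\Theta\ge0,\qquad\operatorname{Re}(\Theta\omega^l)\le\operatorname{Re}\Theta\quad(l\in\mathbb Z). \tag{4.2}$$

In case (b), $\Theta=0$. In case (a), put $\gamma=\cot(\pi/q)$ and $B=1/(\theta(1-r))$. Then

$$\zeta-1=B\,[(r+m)-\mathrm i(r-m)\gamma],\qquad1+\gamma^2=\frac{2\theta}{1-m}.$$

Since $0\le r-m\le r(1-m)$, we have

$$(r+m)-(r-m)\gamma^2=2r-\frac{2\theta(r-m)}{1-m}\ge2r(1-\theta),$$

$$(r+m)^2+(r-m)^2\gamma^2\le4rm+2r\theta(1-m)=4r\theta(1-\theta)H_m(\theta).$$

From $\Theta=(K-1)(\bar\zeta-1)-|\zeta-1|^2$ it follows that

$$\operatorname{Re}\Theta-\gamma|\operatorname{Im}\Theta|\ge2rB(1-\theta)\Big[K-1-\frac{2H_m(\theta)}{1-r}\Big]=0.$$

So $\Theta$ lies in the sector of half-angle $\pi/q$ about the positive real axis, which proves (4.2).

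Put $h_k=\frac12\langle v_k,z_k\rangle\ge0$ for $k\ge1$. By (4.2),

$$h_k-h_j-\langle v_j,z_k-z_j\rangle\ge\frac A2(r^k-r^j)^2\operatorname{Re}\Theta\ge0.$$

This is (4.1) for $j,k\ge1$.

*The first step.* The algorithm starts with steepest descent, so we need a point $x_0$ from which that step enters the helix. For $t\ge2$, put

$$x_0=x_1-tu_0,\qquad g_0=-\Big(\frac\ell2+\mu\Big)tu_0,\qquad h_0=\frac{\ell t^2}8.$$

Then $v_0=-\frac\ell2tu_0-\mu x_1$. In what follows, implied constants depend only on $m$ and $q$.

We have $\ell\ge\frac12$, and in case (a) also $\mu/(1-r)\le\frac12$. The number $|1-r\omega|$ is bounded away from zero. Hence $y_k$, $\mu x_k$, $v_k$ and $h_k$ are $O(1)$ for $k\ge1$, and

$$z_k-z_0=\frac t2u_0-(X_k,0)+O(1),\qquad X_k=\frac{a(r-r^k)}{1-r}\ge0.$$

The first coordinate of $v_k$ is zero. That of $v_0$ is $a(\ell t/2-\mu r/(1-r))\ge0$. Therefore

$$h_k+\langle v_k,z_0-z_k\rangle=O(t),\qquad h_0+\langle v_0,z_k-z_0\rangle\le-\frac{\ell t^2}8+O(t).$$

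For a sufficiently large $t$, depending only on $m$ and $q$, the remaining inequalities in (4.1) hold.

*Conclusion.* Let $f$ be given by Lemma 4.1. The vector $-g_0$ is a positive multiple of $u_0$, and $g_{k+1}\perp u_k$ for all $k\ge0$. By strict convexity and (2.1), Algorithm 2.2 generates exactly the points $x_k$.

Since $x_k\to0$ and $g_k\to0$, we have $x^*=0$. The values in Lemma 4.1 satisfy $f(x_k)=r^{2(k-1)}f(x_1)>0$ for $k\ge1$. Hence $f(x^*)=0$, and the formula for $\Delta_k$ follows.

In case (a), $\Delta_1\ge\mu a^2r^2/(2(1-r)^2)\ge K/C$, while $\Delta_0-\Delta_1\le\langle g_0,x_0-x_1\rangle\le t^2$. If $q=2$, all the data lie in $\mathbb R\times\mathbb R$. □

To state the main theorem, let $T_n(m,K,\varepsilon)$ be the largest number of iterations that Algorithm 2.2 needs to reach $\Delta_k\le\varepsilon\Delta_0$, over all $f\in\mathcal F_K$ on $\mathbb R^n$ and all starting points. Define the gain and the worst-case asymptotic factor by

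$$\Gamma_n(m,K,\varepsilon)=\frac{K\ln(1/\varepsilon)}{4T_n(m,K,\varepsilon)},\qquad \mathcal R_n(m,K)=\sup_{f,\,x_0}\ \limsup_{k\to\infty}\Delta_k^{1/k}.$$

**Theorem 4.3.** *Algorithm 2.2 has the following properties on $\mathcal F_K$.*

1. *Fix $m,\varepsilon\in(0,1)$. As $K\to\infty$, uniformly in $n\ge3$,*
$$\underline H(m)-o(1)\le\Gamma_n(m,K,\varepsilon)\le\overline H(m)+o(1).$$
*The two bounds coincide for $m\le\sqrt5-2$ and for $m=m_3,m_4,\dots$. For every $m$ they satisfy $1<\underline H\le\overline H\le\frac{25}{24}\underline H$ and $\overline H<4$. Both tend to $4$ as $m\to1$.*

2. *Let $n\ge3$. For every $K\ge9$ and every $m\in(0,1)$,*
$$\mathcal R_n(m,K)\ge\Big(1-\frac8{K-1}\Big)^2.$$
*Even with the parameters tuned to $K$, the best asymptotic factor is*
$$\inf_{0<m<1}\mathcal R_n(m,K)=1-\frac{16+o(1)}K\qquad(K\to\infty).$$

3. *For fixed $m,\varepsilon\in(0,1)$, we have $\Gamma_2(m,K,\varepsilon)\to(1+m)/(1-m)$ as $K\to\infty$.*

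*Proof.* Theorem 3.4 gives

$$T_n\le J+1+\frac{K\ln(1/\varepsilon)}{4H-CK^{-1/4}},$$

which yields the lower bounds on the gain in 1 and 3.

For fixed $m$ and $q$ with $\theta_q<1$, case (a) of Lemma 4.2 applies once $K$ is large. It gives

$$T_n\ge\frac{\ln(1/\varepsilon)-\ln(1+C/K)}{2\ln(1/r)}=(1+o(1))\frac{K\ln(1/\varepsilon)}{4H_m(\theta_q)}.$$

Minimizing $H_m(\theta_q)$ over $q$ gives the upper bound in 1. Taking $q=2$ gives the upper bound in 3. The other assertions in 1 follow from Lemma 2.3 and (1.3).

The two cases of Lemma 4.2 together give

$$\mathcal R_n(m,K)\ge\Big(\max\Big\{m,\ 1-\frac{2\overline H(m)}{K-1}\Big\}\Big)^2.$$

Since $\overline H(m)<4$, the first claim in 2 follows. Conversely, Theorem 3.4 gives $\mathcal R_n(m,K)\le1-(4\underline H(m)-o(1))/K$ for each fixed $m$. Letting $K\to\infty$ and then $m\to1$ completes the proof. □

**Remark 4.4.** For $n\ge3$ and $m>\sqrt5-2$ outside the sequence $(m_q)$, we have not determined the exact gain. The gap arises because the example needs a polygon with an integer number of sides, whereas Lemma 3.2 allows any turning angle. All counts are iterations and do not include the cost of the exact line search.

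## 5. Numerical Values

Table 1 evaluates the closed formulas above. The first row is the choice $\tau=0.1$, $c=1$ of [1].

TABLE 1. Limiting gain of Algorithm 2.2 over steepest descent for $n\ge3$

| $\tau/c$ | $m$ | Guarantee from [4] | Guarantee $\underline H$ | Ceiling $\overline H$ | Sides $q$ |
|---|---|---|---|---|---|
| 0.1 | 0.0995 | 0.819 | 1.221 | 1.221 | 2 |
| 0.5 | 0.4472 | 0.382 | 2.309 | 2.359 | 3 |
| 1 | 0.7071 | 0.172 | 3.114 | 3.150 | 5 |
| 2 | 0.8944 | 0.056 | 3.683 | 3.708 | 9 |
| 10 | 0.9950 | 0.002 | 3.985 | 3.987 | 45 |

With the published parameters, the limiting gain is exactly $(0.1+\sqrt{1.01})^2\approx1.221$. Raising $\tau/c$ to $2$ triples it, and no further tuning can add more than another nine percent.
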